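\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fV}{\mathfrak{V}}
\newcommand{\e}{\epsilon}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\oL}{\overline{L}}
\newcommand{\oW}{\overline{W}}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\newcommand{\dgan}{\textsc{DGAN}}
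\newcommand{\edgan}{\textsc{EDGAN}}
\newcommand{\bdgan}{\textsc{BDGAN}}

\title{Boosting Weak Generators Using Discrepancy:\\
A Volumetric Characterization of the Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles are a common remedy for generators that miss modes of the data. We ask how many generators must be trained when each one is only \emph{weak}: shown one fixed discriminator, which may be any function with values in $[0,1]$, it scores at least as well as the target distribution. Even a generator that collapses to a single point can do this. For every hypothesis set and every bounded loss, we determine the number of rounds needed to combine weak generators into an ensemble of discrepancy $\e$, in the worst case over known discrete targets. It is the largest log-volume, at scale $\e$, of a finite coordinate projection of the symmetric convex hull of the loss class. This holds up to universal constant factors in the count and in $\e$, and an additive $O(\log(1/\e))$. It follows that boosting attains every polynomial rate attained by the best coresets. For the zero-one loss and VC dimension $d$, $O(d/\e^2)$ rounds suffice, although boosting can be impossible with the discriminators that define the discrepancy. Our algorithm, \bdgan, tolerates approximately weak generators, and it needs only a sample from the target when the generators come from a finite family. We count rounds, not running time.
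\end{abstract}

\section{Introduction}
\label{sec:intro}

A generative adversarial network (GAN) is often trained so that its samples can stand in for real data in a later learning task. \citet{adlam} proposed to measure the quality of such a generator by the \emph{discrepancy} of \citet{mansour}, which is defined by the hypothesis set $\cH$ and the loss $\ell$ of that task. Their \dgan\ algorithm minimizes the discrepancy by a min-max game. Since a single GAN tends to miss modes, their \edgan\ algorithm mixes several pre-trained generators, with weights found by convex optimization.

The guarantee for \edgan\ compares the learned weights with the best weights for the generators at hand. It does not say that any mixture of these generators is good. How should the members of an ensemble be trained, so that together they have small discrepancy even if each one collapses? And how many members are needed?

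We study these questions under a minimal requirement on each member. In each round, a \emph{booster} fixes a discriminator $D$ with values in $[0,1]$. A \emph{weak generator} then returns any distribution whose average score under $D$ is at least that of the target. This is a plain optimization problem with no inner maximization, and a point mass can solve it. At the end, the booster mixes the distributions it has received. Let $T(\e)$ be the number of rounds needed to guarantee discrepancy $\e$, in the worst case over discrete targets known to the booster.

Our main result determines $T(\e)$ for every hypothesis set and every loss with values in $[0,1]$. Let $\cK$ be the symmetric convex hull of the functions $x\mapsto\ell(h(x),h'(x))$, let $\cK_A\subseteq\Rset^A$ be its restriction to a finite set $A$, and let $\fV(\e)=\sup_A\log(\vol(\cK_A)/\e^{|A|})$. We prove that, for $\e\le1/2$,
\[
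\tfrac12\,\fV(100\e)-\tfrac32\log(1/\e)\;\le\;T(\e)\;\le\;8\,\fV(\e/60)+4 .
\]
We then relate $\fV$ to coresets. If every finitely supported distribution can be summarized by $O(\e^{-a})$ carefully chosen weighted points of its support, then $O(\e^{-a})$ rounds suffice, and conversely. In this sense, generators that collapse in an adversarial way can be made as useful as the best hand-picked data points. For the zero-one loss, boosting to every accuracy is possible exactly when $\cH$ has finite VC dimension. For linear predictors with the squared loss, the case on which \dgan\ and \edgan\ are built, we find the order of $T(\e)$ jointly in the dimension and the accuracy, once both the dimension and $1/\e$ exceed absolute constants.

Several earlier analyses of ensembles are available. The analysis of AdaGAN \citep{tolstikhin} asks each new member to approximate a reweighted data distribution in an $f$-divergence. \citet{arora} show that a mixture of $\widetilde O(p/\e^2)$ generators fooling all discriminators with $p$ parameters exists. \citet{grnarova} find a mixed equilibrium by online learning when the discriminator is shallow, and herding handles Hilbert norms by the Frank--Wolfe method \citep{bach}. For general classes, guarantees of this kind are stated in terms of \emph{sequential} complexities such as the Littlestone dimension, which is already infinite for thresholds on the line. This is the case for solving games with best-response oracles \citep{assos}. It is also the case for the recent work of \citet{bullins}, who obtain rates between $T^{-1/2}$ and $T^{-1}$ for Lipschitz convex optimization, up to logarithms, from the sequential fat-shattering dimension. \citet{blm} study the game opposite to ours, in which the generator does not know the target and the discriminator is adversarial, and show that finite Littlestone dimension is necessary there. Our bounds involve no sequential complexity. This is possible because the booster uses the target and may choose discriminators outside $\cK$. Proposition~\ref{prop:limits} shows that the second freedom cannot be dropped.

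Our algorithm draws on several known ideas. It is a form of the center-of-gravity method \citep{levin,newman,grunbaum}. Measuring a version space by the volume of an inflated copy comes from contextual search \citep{liu,gollapudi}. \citet{goel} used the probability of shattering a random sample from a known distribution to avoid the Littlestone dimension in prediction with abstention, and our potential can be seen as a real-valued analogue. Volumes of coordinate projections and sections appear in \citet{rudelson} and in vector balancing \citep{dadush}, and \citet{alon} connected combinatorial discrepancy to the boosting of classifiers. To our knowledge, the new ingredients are a width-penalized centroid that cuts the version space for generators of arbitrary support, an exact formula for the cost of the penalty, and the matching adversary.

Section~\ref{sec:weak} defines the problem and states the characterization. Section~\ref{sec:algorithms} presents \bdgan\ and its sample-based version. Section~\ref{sec:examples} treats the zero-one loss and the squared loss. Appendix~\ref{app:proofs} contains the proofs.

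\section{Weak generators}
\label{sec:weak}

Let $\cX$ be any set, $\cH$ a nonempty hypothesis set on $\cX$, and $\ell$ a loss with values in $[0,1]$. To avoid questions of measurability, all distributions on $\cX$ are discrete. We write $Pf$ for $\E_{x\sim P}[f(x)]$, and likewise for signed measures. Logarithms are natural. Define
\[
\ell_\cH=\{x\mapsto\ell(h(x),h'(x))\colon h,h'\in\cH\},\qquad
\cK=\conv\big(\ell_\cH\cup(-\ell_\cH)\big).
\]
The discrepancy between $P$ and $Q$ is
\[
\disc(P,Q)=\sup_{f\in\ell_\cH}|Pf-Qf|=\sup_{f\in\cK}\,(P-Q)f .
\]
Our general results use only that $\ell_\cH$ consists of functions with values in $[0,1]$. They therefore hold for every integral probability metric defined by such functions.

Fix a target $P$. In round $t$, the booster chooses $D_t\colon\cX\to[0,1]$ and the generator returns a distribution $Q_t$. The generator is \emph{$\eta$-weak} for $P$ if it always satisfies
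\begin{equation}
\label{eq:weak}
Q_tD_t\;\ge\;PD_t-\eta .
\end{equation}
Subject to~\eqref{eq:weak}, it may be adversarial and may depend on the whole history. After $T$ rounds, the booster outputs an ensemble $Q_{\balpha}=\sum_{t=1}^T\alpha_tQ_t$, with $\balpha$ in the simplex $\Delta$.

Two examples illustrate the definition. If $P$ is within total variation $\eta$ of a mixture of members of a finite family $\cG$, then maximizing $QD_t$ over $Q\in\cG$ is $\eta$-weak, even if every single member is far from $P$. A generator is also $\eta$-weak if it only outputs points with $D_t(x)\ge PD_t-\eta$, however few of these points it covers.

We denote by $T(\e)$ the least $T$ with the following property: for every target $P$, some booster that knows $P$ achieves $\disc(P,Q_{\balpha})\le\e$ within $T$ rounds against every $0$-weak generator. If there is no such $T$, then $T(\e)=\infty$.

\subsection{Volume complexity}

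For a finite $A\subseteq\cX$, let $\cK_A=\{(f(x))_{x\in A}\colon f\in\cK\}$. Let $\vol(\cK_A)$ be its $|A|$-dimensional volume, taken to be $1$ when $A$ is empty. The \emph{volume complexity} of $(\cH,\ell)$ at scale $\e$ is
\[
\fV(\e)=\sup_{A\subseteq\cX\text{ finite}}\ \log\frac{\vol(\cK_A)}{\e^{|A|}}\ \in[0,\infty].
\]
Like the growth function, it depends only on the behavior of the class on fixed finite sets. It nevertheless determines the length of the adaptive game.

\begin{theorem}
\label{th:main}
For every hypothesis set, every loss with values in $[0,1]$, and every $\e\in(0,1/2]$,
\[
\tfrac12\,\fV(100\e)-\tfrac32\log(1/\e)\;\le\;T(\e)\;\le\;8\,\fV(\e/60)+4 .
\]
\end{theorem}

The generator in the lower bound reacts to whichever discriminators it is shown, so randomization does not help the booster. An additive term of order $\log(1/\e)$ is unavoidable. Indeed, for all binary classifiers on two points, $\fV(\e)\ge2\log(1/\e)$, while two rounds with the indicators of the two points give discrepancy zero. We have not optimized the constants.

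\subsection{Coresets}

The \emph{coreset size} $m(\e)$ is the least $m$ such that every finitely supported $P$ is within discrepancy $\e$ of a distribution on at most $m$ points of its support. The points and their weights are chosen with full knowledge of $P$. Let
\[
M(\e)=\sum_{j\ge0\colon 2^j\e<1}m(2^j\e).
\]

\begin{theorem}
\label{th:coreset}
For every $\e>0$, $\fV(26\e)\le\frac72M(\e)$. Consequently, for $\e\in(0,1/2]$,
\[
m(\e)\;\le\;T(\e)\;\le\;28\,M(\e/1560)+4 .
\]
In particular, for every $a>0$, $T(\e)=O(\e^{-a})$ if and only if $m(\e)=O(\e^{-a})$.
\end{theorem}

Thus any theorem asserting that small coresets exist, however non-constructive, yields a boosting guarantee. For polynomial rates only a constant factor is lost. In general the loss is a rescaling of $\e$ and a factor $O(\log(1/\e))$.

\subsection{Choice of discriminators and weights}

It is natural to train each new member against the discriminators of \dgan, or against mixtures of them. It is also natural to fix the mixture weights in advance, as in online-to-batch conversion. Neither choice can give Theorem~\ref{th:main}.

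\begin{proposition}
\label{prop:limits}
Let $\ell$ be the zero-one loss.
\begin{enumerate}
\item[(a)] For every $\eta>0$, there are a class $\cH$ of VC dimension one, a target $P$, and an $\eta$-weak generator with the following property. If every discriminator has the form $(1+f)/2$ with $f\in\cK$, then every ensemble has discrepancy $1$, after any number of rounds.
\item[(b)] Let $\cH$ consist of all binary classifiers on three points, so that $T(\e)=O(\log(1/\e))$, and let $P$ be uniform. If $\alpha_1,\dots,\alpha_T$ are fixed in advance, then a $0$-weak generator can force $\disc(P,Q_{\balpha})\ge1/(6\sqrt T)$, whatever discriminators are used.
\end{enumerate}
\end{proposition}

A simple booster can be obtained by derandomizing an i.i.d.\ sample from $P$ with the method of conditional expectations. It uses uniform weights, so part~(b) limits it to the Monte Carlo rate in general. Optimizing the weights, as \citet{adlam} advocate, can reduce the number of members exponentially.

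\section{Algorithms}
\label{sec:algorithms}

We first describe the booster for a known target, and then for a target that is available only through samples. Throughout this section, $\e>0$ is fixed, $\fV=\fV(\e)$ is finite, and
\[
\lambda=\frac{\fV+1}{e\,\e}.
\]

\subsection{\bdgan\ algorithm}

Let $P=\sum_{i=1}^np_i\delta_{x_i}$ with all $p_i>0$. The points $x_i$ need not be distinct, and our bounds will not depend on $n$. The booster maintains a convex \emph{version space} $\cC\subseteq\cK$. It consists of the functions under which every generator so far scores clearly below $P$. When $\cC$ becomes empty, duality shows that some ensemble is close to $P$.

Let $B=\prod_{i=1}^n[0,b_i]$ with $b_i=1/(\lambda p_i)$, and write $\vec f=(f(x_1),\dots,f(x_n))$. For a nonempty convex $\cC\subseteq\cK$, define
\[
\Omega(\cC)=\{\vec f\colon f\in\cC\}+B,\qquad
\cC(y)=\{f\in\cC\colon y\in\vec f+B\}\quad\text{for }y\in\Omega(\cC).
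\]
We call $\cC(y)$ the \emph{cell} of $y$. For any $x\in\cX$, in the support of $P$ or not, the lowest value and the width of the cell at $x$ are
\[
L(x,y)=\inf_{f\in\cC(y)}f(x),\qquad W(x,y)=\sup_{f\in\cC(y)}f(x)-L(x,y).
\]
Let $Y$ be uniform on $\Omega(\cC)$, and set $\oL(x)=\E L(x,Y)$ and $\oW(x)=\E W(x,Y)$. The discriminator of $\cC$ is
\begin{equation}
\label{eq:D}
D_\cC(x)=\frac{11+\oL(x)-5\,\oW(x)}{12}.
\end{equation}
It takes values in $[0,1]$, since $L\in[-1,1]$ and $W\in[0,2]$. The term $\oL$ plays the role of the centroid of $\cC$. The term $-5\oW$ steers the generator away from points at which a typical cell does not determine the value of its functions.

\begin{algorithm}[t]
\caption{\bdgan$(P,\e)$}
\label{alg:bdgan}
\begin{algorithmic}
\STATE $\cC_0\gets\cK$, $\ t\gets0$
\WHILE{$\cC_t\neq\emptyset$}
\STATE $t\gets t+1$
\STATE Show $D_t=D_{\cC_{t-1}}$ to the generator and receive $Q_t$
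\STATE $\cC_t\gets\{f\in\cC_{t-1}\colon(Q_t-P)f<12\,(Q_t-P)D_t-22e\,\e\}$
\ENDWHILE
\RETURN $Q_{\balpha}$, where $\balpha\in\Delta$ minimizes $\disc(P,Q_{\balpha})$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:bdgan} gives the procedure, which we call \emph{boosted discrepancy GAN} (\bdgan). Its last line is \edgan. Its progress is measured by the potential
\[
Z(\cC)=\vol(\Omega(\cC))/\vol(B),
\]
which is at least $1$ when $\cC$ is nonempty and is $0$ otherwise. Two lemmas drive the analysis. The first says that the initial potential is small, and that the width penalty costs real data almost nothing.

\begin{lemma}
\label{lem:width}
We have $\log Z(\cK)\le\fV+(\fV+1)/e$. For every nonempty convex $\cC\subseteq\cK$, $P\oW\le2e\,\e$.
\end{lemma}

The second says that every answer of the generator removes a constant fraction of the potential. This holds although the potential sees only the support of $P$, while the answer may be supported anywhere.

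\begin{lemma}
\label{lem:cut}
Let $\cC\subseteq\cK$ be nonempty and convex, let $Q$ be any distribution, and let
$\cC'=\{f\in\cC\colon(Q-P)f<12\,(Q-P)D_\cC-22e\,\e\}$. Then $Z(\cC')\le\frac56Z(\cC)$.
\end{lemma}

If $P$ has infinite support, we run the algorithm on a finitely supported distribution within total variation $\e/100$ of $P$.

\begin{theorem}
\label{th:bdgan}
For every target $P$, every $\eta\ge0$, and every $\eta$-weak generator, \bdgan\ stops after at most $8\fV(\e)+4$ rounds and returns an ensemble with $\disc(P,Q_{\balpha})\le12\eta+60\e$.
\end{theorem}

The slack $\eta$ does not accumulate over the rounds, and the algorithm does not need to know it. The theorem also applies to pre-trained generators, with no assumption on their quality.

\begin{corollary}
\label{cor:prune}
Every mixture of finitely many generators is within discrepancy $60\e$ of a mixture of at most $8\fV(\e)+4$ of them.
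\end{corollary}

\subsection{\bdgan\ from samples}

One may apply Theorem~\ref{th:bdgan} to the empirical distribution of a training set. The generator must then match the score of the training points, which might require it to memorize them. The next result removes this concern: it is enough to match the score of fresh real data. The reason is that the discriminator~\eqref{eq:D} is uniformly stable in the sense of \citet{be}.

Draw two independent i.i.d.\ samples $S_0$ and $S$ of size $n$ from $P$, with empirical distributions $P_0$ and $P_S$. Modify Algorithm~\ref{alg:bdgan} as follows. Build the discriminators from the points of $S$, with $p_i=1/n$. Use the update
\[
\cC_t=\{f\in\cC_{t-1}\colon(Q_t-P_0)f<-12\eta-74\e\},
\]
and choose $\balpha$ to minimize $\disc(P_0,Q_{\balpha})$.

\begin{theorem}
\label{th:sample}
Let $\e,\delta\in(0,1)$. Assume that the generator is $\eta$-weak for $P$ and that its answers lie in a fixed finite family $\cG$. Assume that $\Pr[\disc(P,P_S)>\e]\le\delta$ and that
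\[
n\ge C\,(\fV(\e)+1)^3\,\e^{-4}\log(2|\cG|/\delta),
\]
where $C$ is a universal constant. Then, with probability at least $1-3\delta$, the modified algorithm stops after at most $8\fV(\e)+4$ rounds and $\disc(P,Q_{\balpha})\le12\eta+75\e$.
\end{theorem}

The first condition on $n$ is the usual one for estimating the discrepancy, and can be checked with Rademacher complexity \citep{mansour,adlam}. For generators described by $N$ bits, $\log|\cG|\le N$. The booster does not need to know $\cG$, and the number of rounds does not depend on it.

\section{Examples}
\label{sec:examples}

\paragraph{Zero-one loss.}
For classifiers, the condition under which the discrepancy can be estimated is also the condition under which weak generators can be boosted.

\begin{corollary}
\label{cor:vc}
Let $\cH$ be a set of binary classifiers and $\ell$ the zero-one loss. If $\cH$ has finite VC dimension $d\ge1$, then for $\e\le1/2$,
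\[
T(\e)=O(d/\e^2)\qquad\text{and}\qquad T(\e)=O_d\big(\e^{-2+2/(2d+1)}\big).
\]
If $\cH$ has infinite VC dimension, then $T(\e)=\infty$ for all $\e<1/100$.
\end{corollary}

This covers linear separators, whose Littlestone dimension is infinite. By the second bound, for fixed $d$ and large $T$, an ensemble of $T$ collapsed generators beats the rate $T^{-1/2}$ of $T$ independent real samples.

\paragraph{Squared loss, linear predictors.}
Let $\cX$ be the unit ball of $\Rset^d$, let $\cH=\{x\mapsto w\cdot x\colon\|w\|_2\le1\}$, and let $\ell(y,y')=(y-y')^2/4$. The discrepancy is then the spectral norm of the difference of the second-moment matrices. This is the objective that \dgan\ and \edgan\ apply to an embedding layer.

\begin{corollary}
\label{cor:linear}
In this setting there are universal constants $d_0$ and $\e_0>0$ such that, for all $d\ge d_0$ and $\e\le\e_0$, $T(\e)$ is within universal constant factors of
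\[
\psi_d(\e)=
\begin{cases}
1/\e^{2}&\text{if }\e\ge d^{-1/2},\\
\sqrt d/\e&\text{if }d^{-3/2}\le\e\le d^{-1/2},\\
d^2\log\big(e/(\e\,d^{3/2})\big)&\text{if }\e\le d^{-3/2}.
\end{cases}
\]
\end{corollary}

At $\e=1/d$, the answer is of order $d^{3/2}$. The Frank--Wolfe bound $1/\e^2$ and the cutting-plane bound $d^2\log(1/\e)$ are both at least $d^2$ there. Since $m(\e)=O(d^2)$ for all $\e$, the last regime also shows that the sum over scales in Theorem~\ref{th:coreset} is needed.

\section{Conclusion}

We determined how many weak generators an ensemble needs to reach a given discrepancy, for every hypothesis set and bounded loss, up to constants and an additive logarithm. The answer is a static volumetric quantity, and it has the same polynomial rates as the size of the best coresets. Three questions remain. Our characterization is for the worst target, and a matching lower bound for each individual target is open. Our discriminators are averages over a convex body, and we have not bounded the cost of computing them or of representing them by a network. Finally, the weak generator must match the target on discriminators outside $\cK$, so our boosting guarantee does not cover families that approximate the target only in discrepancy.

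\appendix
\section{Proofs}
\label{app:proofs}

Convex sets below need not be closed. This causes no difficulty, since the boundary of a convex set has volume zero and a concave function is continuous in the interior of its domain. Both halves of Theorem~\ref{th:main} use the following standard form of the inequality of \citet{grunbaum}.

\begin{lemma}
\label{lem:grunbaum}
Let $Y$ be uniform on a bounded convex set of positive volume, and let $g$ be a bounded concave function on that set. Then $\Pr[g(Y)\ge\E g(Y)]\ge1/e$.
\end{lemma}

\begin{proof}
Let $G(s)=\Pr[g(Y)\ge s]$. By the Brunn--Minkowski inequality, $\log G$ is concave on the interval where $G>0$. For every $a\in[0,1]$ we have $\Pr[G(g(Y))\le a]\le a$. Hence $\E\log G(g(Y))\ge\int_0^1\log a\,da=-1$. Jensen's inequality gives $\log G(\E g(Y))\ge-1$.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
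For $I\subseteq[n]$, let $\cC_I=\{(f(x_i))_{i\in I}\colon f\in\cC\}$, with $\vol(\cC_\emptyset)=1$. Adding a segment of length $b$ in a coordinate direction to a bounded convex set lengthens each nonempty fiber in that direction by $b$. It therefore adds $b$ times the volume of the projection along that direction. By induction, for any side lengths $b_1,\dots,b_n\ge0$,
\begin{equation}
\label{eq:steiner}
\vol\Big(\cC_{[n]}+\prod_{i=1}^n[0,b_i]\Big)=\sum_{I\subseteq[n]}\vol(\cC_I)\prod_{j\notin I}b_j .
\end{equation}
With $b_i=1/(\lambda p_i)$, this gives
\[
Z(\cC)=\sum_Iz_I,\qquad z_I=\vol(\cC_I)\prod_{i\in I}\lambda p_i .
\]
We have $\vol(\cC_I)\le e^{\fV}\e^{|I|}$. This follows from the definition of $\fV$ if the points $x_i$, $i\in I$, are distinct, and the volume is zero otherwise. Thus, for every $s>0$,
\begin{equation}
\label{eq:mgf}
\sum_Is^{|I|}z_I\le e^{\fV}\prod_{i=1}^n(1+s\lambda\e p_i)\le\exp(\fV+s\lambda\e).
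\end{equation}
Taking $s=1$ and $\cC=\cK$ proves the first claim.

For the second claim, fix $i$ and the coordinates $y_{-i}=(y_j)_{j\ne i}$. Consider the possibly empty interval
\[
J(y_{-i})=\{f(x_i)\colon f\in\cC,\ 0\le y_j-f(x_j)\le b_j\text{ for all }j\ne i\}.
\]
The values taken at $x_i$ by the cell $\cC(y)$ form the interval $J(y_{-i})\cap[y_i-b_i,y_i]$, whose length is $W(x_i,y)$. By Fubini's theorem, the integral of this length over $y_i$ is $b_i|J(y_{-i})|$. The intervals $J(y_{-i})$ are the fibers of the set in~\eqref{eq:steiner} when the $i$th side length is replaced by zero. Therefore
\[
\int_{\Omega(\cC)}W(x_i,y)\,dy=b_i\int|J(y_{-i})|\,dy_{-i}=b_i\sum_{I\ni i}\vol(\cC_I)\prod_{j\notin I}b_j .
\]
Dividing by $\vol(\Omega(\cC))$ gives $\oW(x_i)=b_i\sum_{I\ni i}z_I/Z(\cC)$. Since $p_ib_i=1/\lambda$, summing over $i$ yields the identity
\[
P\oW=\frac1\lambda\sum_I|I|\,\frac{z_I}{Z(\cC)} .
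\]
We now use Jensen's inequality, the bound $Z(\cC)\ge1$, and~\eqref{eq:mgf} with $s=e$:
\[
P\oW\le\frac1\lambda\log\sum_Ie^{|I|}\frac{z_I}{Z(\cC)}\le\frac{\fV+e\lambda\e}{\lambda}=\frac{2\fV+1}{\fV+1}\,e\,\e\le2e\,\e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
For $y\in\Omega(\cC)$, define
\[
g(y)=\sup_{f\in\cC(y)}(Q-P)f,\qquad w(y)=(Q+P)W(\cdot,y).
\]
Since $\cC$ and $B$ are convex, $s\,\cC(y)+(1-s)\,\cC(y')\subseteq\cC(sy+(1-s)y')$ for $s\in[0,1]$. Thus $g$ is concave, and it is bounded by $2$ in absolute value.

Every $f\in\cC(y)$ satisfies $L(\cdot,y)\le f\le L(\cdot,y)+W(\cdot,y)$ on all of $\cX$. This has two consequences. First, $g(y)\ge(Q-P)L(\cdot,y)-PW(\cdot,y)$, so that
\[
\E g(Y)\ge(Q-P)\oL-P\oW.
\]
Second, any two functions of the cell differ by at most $W(\cdot,y)$ pointwise, so that
\[
(Q-P)f\ge g(y)-w(y)\qquad\text{for all }f\in\cC(y).
\]

By Lemma~\ref{lem:grunbaum}, $g(Y)\ge\E g(Y)$ with probability at least $1/e$. By Markov's inequality, $w(Y)>5(Q+P)\oW$ with probability at most $1/5$. Hence a fraction at least $1/e-1/5>1/6$ of the points $y\in\Omega(\cC)$ satisfy both $g(y)\ge\E g(Y)$ and $w(y)\le5(Q+P)\oW$. For such a $y$ and every $f\in\cC(y)$,
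\begin{align*}
(Q-P)f&\ge(Q-P)\oL-P\oW-5(Q+P)\oW\\
&=(Q-P)(\oL-5\oW)-11\,P\oW\\
&\ge12\,(Q-P)D_\cC-22e\,\e,
\end{align*}
where the last step uses~\eqref{eq:D} and Lemma~\ref{lem:width}. So $\cC(y)$ is disjoint from $\cC'$, which means that $y\notin\Omega(\cC')$. As $\Omega(\cC')\subseteq\Omega(\cC)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:bdgan}]
Suppose first that $P$ has finite support. Each $\cC_t$ is convex. If $\cC_t$ is nonempty, then Lemmas~\ref{lem:width} and~\ref{lem:cut} give
\[
1\le Z(\cC_t)\le(5/6)^t\exp\big(\fV+(\fV+1)/e\big),
\]
and so $t\le8\fV+3$. The algorithm therefore stops after $T\le8\fV+4$ rounds.

Let $r=12\eta+22e\,\e$. Every $f\in\cK$ was removed in some round $t$, and~\eqref{eq:weak} then gives $(Q_t-P)f\ge-r$. Thus the convex set $\{((Q_t-P)f)_{t\le T}\colon f\in\cK\}\subseteq\Rset^T$ is disjoint from the open orthant $(-\infty,-r)^T$. A hyperplane separating the two has a nonzero normal with nonnegative entries. Normalizing it gives $\balpha\in\Delta$ with $(Q_{\balpha}-P)f\ge-r$ for all $f\in\cK$. That is, $\disc(P,Q_{\balpha})\le r$.

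In general, let $P'$ be finitely supported and within total variation $\tau=\e/100$ of $P$. The generator is $(\eta+\tau)$-weak for $P'$, and $\disc(P,P')\le\tau$. The error is at most $12\eta+13\tau+22e\,\e\le12\eta+60\e$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prune}]
Take the given mixture as the target. Returning the component with the highest score is $0$-weak, so Theorem~\ref{th:bdgan} applies.
\end{proof}

\subsection{The lower bound}

The adversary keeps a convex set of functions that separate all its answers from the target. The next lemma shows that, as long as this set is large, it can tie with any discriminator and retain a constant fraction of the set.

\begin{lemma}
\label{lem:adversary}
Let $P$ be uniform on a set $A$ of $k\ge1$ points, and let $\e\in(0,1/2]$. Let $V\subseteq[-1,1]^A$ be convex with $\vol(V)>2\e^{-3}(100\e)^k$. Then, for every $D\colon A\to\Rset$, there is a distribution $Q$ on $A$ with $QD=PD$ and
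\[
\vol\{f\in V\colon(Q-P)f<-\e\}\ge e^{-2}\vol(V).
\]
\end{lemma}

\begin{proof}
Let $f$ be uniform on $V$, with mean $\bar f$. Equip $\Rset^A$ with the norm $v\mapsto P|v|$, and let $U$ be the span of the three functions $1$, $D$, and $\bar f$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $\phi_1,\dots,\phi_j$, with $j\le3$, be such a basis of $U$. By the Hahn--Banach theorem, the coordinate functionals extend to maps $v\mapsto P(g_av)$ with $|g_a|\le1$. Define
\[
\Pi v=\sum_{a=1}^jP(g_av)\,\phi_a,\qquad\theta(x)=\sum_{a=1}^j|\phi_a(x)|.
\]
The map $\Pi$ fixes $U$. We have $P\theta\le3$ and $\theta(x)\ge(\Pi1)(x)=1$.

For each $x\in A$, define a signed measure $Q_x$ on $A$ by
\[
Q_xv=Pv+\frac{(v-\Pi v)(x)}{\theta(x)} .
\]
Its mass at a point $z$ is
\[
P(z)\Big(1-\frac{\sum_a\phi_a(x)g_a(z)}{\theta(x)}\Big)+\frac{1_{z=x}}{\theta(x)}\ \ge\ 0.
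\]
Moreover, $Q_x$ agrees with $P$ on $U$. Hence $Q_x$ is a probability distribution, $Q_xD=PD$, and the random variable $\xi_x=(Q_x-P)f$ has mean zero.

We claim that $\E|\xi_x|>2\e$ for some $x$. Otherwise,
\[
\E\,P|f-\Pi f|=\sum_{x\in A}P(x)\,\theta(x)\,\E|\xi_x|\le6\e,
\]
so at least half of $V$ satisfies $P|f-\Pi f|\le12\e$. Each coefficient $P(g_af)$ lies in $[-1,1]$, and hence within $2\e$ of a grid of $\lceil1/(2\e)\rceil\le1/\e$ values. Half of $V$ is therefore covered by at most $\e^{-3}$ balls of radius $18\e$. Each ball has volume $(36\e k)^k/k!\le(36e\,\e)^k\le(100\e)^k$. This contradicts the assumption on $\vol(V)$, and proves the claim.

Take $Q=Q_x$ for such an $x$. By Lemma~\ref{lem:grunbaum}, the convex set $V^-=V\cap\{\xi_x\le0\}$ has volume at least $\vol(V)/e$. The mean of $-\xi_x$ over $V^-$ is at least $\E|\xi_x|/2>\e$. By Lemma~\ref{lem:grunbaum} again, $-\xi_x>\e$ on at least a $1/e$ fraction of $V^-$.
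\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The upper bound is Theorem~\ref{th:bdgan} with $\eta=0$ at scale $\e/60$.

For the lower bound, fix a set $A$ of $k\ge1$ points with $\vol(\cK_A)>0$, and let $P$ be uniform on $A$. The generator starts from $V_0=\cK_A$. In round $t$, if $\vol(V_{t-1})>2\e^{-3}(100\e)^k$, it returns the distribution $Q_t$ that Lemma~\ref{lem:adversary} provides for $V_{t-1}$ and $D_t$, and sets
\[
V_t=\{f\in V_{t-1}\colon(Q_t-P)f<-\e\}.
\]
Once the condition fails, it always returns $P$. This generator is $0$-weak.

Suppose that $e^{-2(T-1)}\vol(\cK_A)>2\e^{-3}(100\e)^k$. Then the condition holds in each of the first $T$ rounds, and $V_T$ is nonempty. Any $f\in V_T$ is the restriction of a function in $\cK$ and satisfies $(P-Q_{\balpha})f>\e$ for all $\balpha\in\Delta$. So no booster succeeds within $T$ rounds. It follows that
\[
2\,(T(\e)-1)\ge\log\frac{\vol(\cK_A)}{(100\e)^k}-3\log(1/\e)-\log2 .
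\]
The empty set contributes $0$ to $\fV$, for which the claimed bound is trivial. Taking the supremum over $A$ completes the proof.
\end{proof}

\subsection{Coresets}

\begin{proof}[Proof of Theorem~\ref{th:coreset}]
We may assume that $M(\e)$ is finite. For a finite $A\subseteq\cX$ and $\mu\in\Rset^A$, let $\|\mu\|=\sup_{f\in\cK}\sum_{x\in A}\mu(x)f(x)$. This is a seminorm, and it is unchanged when $\mu$ is extended by zeros. Let $\Sigma_A=\{\mu\in\Rset^A\colon\mu\ge0,\ \sum_x\mu(x)\le1\}$.

We claim that $\Sigma_A$ is covered by at most $2^{|A|+5M(\e)}$ balls of radius $2\e$ in this seminorm. We use induction on the number of terms in $M(\e)$. If $\e\ge1$, the ball centered at $0$ suffices. Otherwise, let $m=m(\e)$ and $\mu\in\Sigma_A$. Rescaling a coreset gives a set $A'\subseteq A$ with $|A'|\le m$ and a vector $\mu'\in\Sigma_{A'}$ with $\|\mu-\mu'\|\le\e$. Round the entries of $\mu'$ down to multiples of $1/(4m)$, and call the result $\nu$. The rounding removes mass at most $1/4$, so $\mu'=\nu+\mu''/4$ with $\mu''\in\Sigma_{A'}$.

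There are at most $2^{|A|}$ choices of $A'$, and then at most $\binom{5m}{m}\le(5e)^m\le2^{4m}$ choices of $\nu$. By induction, $\mu''$ is within $4\e$ of one of at most $2^{m+5M(2\e)}$ centers $c\in\Rset^{A'}$. Then $\|\mu-\nu-c/4\|\le2\e$. Since $M(\e)=m+M(2\e)$, the claim follows.

Now let $|A|=k\ge1$ and $\vol(\cK_A)>0$. The unit ball $N$ of $\|\cdot\|$ in $\Rset^A$ is the polar of the symmetric convex set $\cK_A$. The claim gives
\[
1/k!=\vol(\Sigma_A)\le2^{k+5M(\e)}(2\e)^k\vol(N).
\]
The Blaschke--Santal\'o inequality \citep[see][]{schneider} states that the product of the volumes of a symmetric convex body and its polar is at most the squared volume of the Euclidean unit ball. Hence
\[
\vol(\cK_A)\vol(N)\le\frac{\pi^k}{\Gamma(k/2+1)^2}\le\frac{(2\pi)^k}{k!},
\]
where $k!\le2^k\,\Gamma(k/2+1)^2$ follows from the duplication formula. Together these give $\vol(\cK_A)\le(8\pi\e)^k\,2^{5M(\e)}$. Since $8\pi\le26$ and $5\log2\le7/2$, we obtain $\fV(26\e)\le\frac72M(\e)$.

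The upper bound on $T(\e)$ now follows from Theorem~\ref{th:main}. For the lower bound, let $P$ be finitely supported. The generator that returns a point mass at a maximizer of $D_t$ over the support of $P$ is $0$-weak. A successful ensemble of its answers is a coreset, so $m(\e)\le T(\e)$. Finally, if $m(\e)\le c\,\e^{-a}$ for all $\e<1$, then $M(\e)\le c\,\e^{-a}/(1-2^{-a})$.
\end{proof}

\subsection{Restricted boosters}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Let $\cX$ be the set of finite words over an alphabet of size $b\ge1/\eta$, viewed as a tree rooted at the empty word $o$. For $\sigma\in\cX$, let $h_\sigma$ be the indicator of the nonempty prefixes of $\sigma$, and let $\cH=\{h_\sigma\colon\sigma\in\cX\}$. No two words are shattered. Indeed, if neither is a prefix of the other, they cannot both be labeled $1$. Otherwise, either the shorter one is $o$, which is always labeled $0$, or it is labeled $1$ whenever the longer one is. So $\cH$ has VC dimension one.

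Let $P=\delta_o$, so that $Pf=0$ for all $f\in\cK$. A function in $\ell_\cH$ is nonzero on at most two children of any word. Hence, for $f\in\cK$, the values $|f|$ sum to at most $2$ over the children of any word, and some child $x$ has $f(x)\ge-2\eta$. The point mass $\delta_x$ satisfies~\eqref{eq:weak} for $D=(1+f)/2$. Starting from $o$, the generator always returns such a child of its previous answer. (If shown a discriminator of another form, it returns $P$.) If $\sigma$ is its last answer, then $\ell(h_\sigma,h_o)$ equals $1$ on all its answers and $0$ at $o$. Every ensemble therefore has discrepancy $1$.

(b) Here $\fV(\e)\le3\log(2/\e)$ for $\e\le1$, so $T(\e)=O(\log(1/\e))$. In round $t$, choose $u_t\in\Rset^3$ orthogonal to both $(1,1,1)$ and $D_t$, with $\|u_t\|_2=1/3$. Choose its sign so that $u_t\cdot\sum_{s<t}\alpha_su_s\ge0$. Then $Q_t=P+u_t$ is a distribution with $Q_tD_t=PD_t$, and
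\[
\|Q_{\balpha}-P\|_2^2\ge\sum_{t=1}^T\frac{\alpha_t^2}{9}\ge\frac1{9T}.
\]
The discrepancy equals $\frac12\|Q_{\balpha}-P\|_1$, which is at least $1/(6\sqrt T)$.
\end{proof}

\subsection{Learning from samples}

\begin{proof}[Proof of Theorem~\ref{th:sample}]
Fix a nonempty convex $\cC\subseteq\cK$ that does not depend on $S$, and let $D^S$ be its discriminator built from $S=(x_1,\dots,x_n)$. All sides of the box have length $b=n/\lambda$, and $b>2$ when $C$ is large enough.

We first show that replacing one point of $S$ changes $D^S$ by at most $\beta=4\lambda/n$, uniformly on $\cX$. Let $\Omega$ be the set $\Omega(\cC)$ built from $S$. Let $\Omega'\subseteq\Rset^{n-1}$ be the set built without $x_i$, with the same side length $b$. Since $|f|\le1$ for $f\in\cC$, writing the $i$th coordinate last gives
\[
\Omega'\times[1,b-1]\ \subseteq\ \Omega\ \subseteq\ \Omega'\times[-1,b+1].
\]
When $y_i\in[1,b-1]$, the constraint $0\le y_i-f(x_i)\le b$ holds for every $f$, so the cell of $y$ equals the cell of $y_{-i}$. Thus the law of the random cell is a mixture that gives weight $(b-2)/(b+2)$ to a law that does not depend on $x_i$. The value $D^S(x)$ is the expectation of a function of the cell with values in $[0,1]$. It therefore changes by at most $4/(b+2)\le\beta$ when $x_i$ is replaced.

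Next we follow the argument of \citet{be}. Let $\Gamma(S)=(P_S-P)D^S$. Exchanging $x_i$ with an independent copy shows that $\E\Gamma(S)\le\beta$. Replacing one point changes $\Gamma(S)$ by at most $2\beta+1/n=(8\lambda+1)/n$. For large $C$ we have $\beta\le\e/2$, and McDiarmid's inequality gives
\begin{equation}
\label{eq:mcd}
\Pr[\Gamma(S)>\e]\le\exp\Big(-\frac{n\e^2}{2(8\lambda+1)^2}\Big)\le\exp\Big(-\frac{n\e^4}{32(\fV+1)^2}\Big).
\end{equation}

Let $T=\lfloor8\fV+4\rfloor$ and condition on $S_0$. The version space $\cC_t$ is determined by $(Q_1,\dots,Q_t)\in\cG^t$. So the version spaces that can occur for $t<T$ form a family of at most $(2|\cG|)^T$ sets, and this family does not depend on $S$. By~\eqref{eq:mcd}, a union bound, and the choice of $n$, with probability at least $1-\delta$ we have $\Gamma(S)\le\e$ for all nonempty sets in the family. With probability at least $1-3\delta$, this holds together with $\disc(P,P_0)\le\e$ and $\disc(P,P_S)\le\e$.

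On this event, $(Q_t-P_S)D_t\ge-\eta-\e$ in each round $t\le T$. Every $f\in\cC_t$ then satisfies
\[
(Q_t-P_S)f<-12\eta-72\e\le12\,(Q_t-P_S)D_t-22e\,\e .
\]
Lemma~\ref{lem:cut}, applied with target $P_S$, gives $Z(\cC_t)\le\frac56Z(\cC_{t-1})$. As in the proof of Theorem~\ref{th:bdgan}, the algorithm stops within $T$ rounds, and the separation argument gives $\disc(P_0,Q_{\balpha})\le12\eta+74\e$. The triangle inequality completes the proof.
\end{proof}

\subsection{Examples}

\begin{proof}[Proof of Corollary~\ref{cor:vc}]
The growth function of $\ell_\cH$ is at most the square of that of $\cH$. By Sauer's lemma, it is $O_d(n^{2d})$, and $\ell_\cH$ has VC dimension $O(d)$. A class of VC dimension $v$ has coresets of size $O(v/\e^2)$, obtained by sampling \citep{lls}. A class with growth function $O(n^q)$, $q>1$, has two-colorings of any $n$ points with imbalance $O(n^{1/2-1/(2q)})$ \citep{matousek}, and hence, by repeated halving, coresets of size $O(\e^{-2+2/(q+1)})$. Theorem~\ref{th:coreset} gives both upper bounds.

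Conversely, if $\cH$ shatters $A$, then so does $\ell_\cH$, as one sees by fixing $h'$. Hence $\cK_A\supseteq[0,1]^A$. If the VC dimension is infinite, it follows that $\fV(\gamma)=\infty$ for all $\gamma<1$, and Theorem~\ref{th:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Rescaling $\e$ by a constant changes $\psi_d(\e)$ by at most a constant factor. We use this fact for both bounds.

For the upper bound, $m(\e)=O(\min\{\e^{-2},\sqrt d/\e,d^2\})$. The first term follows by sampling, since the matrices $xx^\top$ have Frobenius norm at most one. The second is the covariance coreset of \citet{karnin}: any points of the unit ball admit signs with $\|\sum_i\pm x_ix_i^\top\|_2=O(\sqrt d)$, and one halves repeatedly. The third is Carath\'eodory's theorem. Summing over dyadic scales gives $M(\e)=O(\psi_d(\e))$, and Theorem~\ref{th:coreset} applies.

For the lower bound, note that $\ell_\cH=\{x\mapsto(u\cdot x)^2\colon\|u\|_2\le1\}$. By the spectral theorem, $\cK$ contains $x\mapsto x^\top Rx$ for every symmetric $R$ of nuclear norm at most one. Let $1\le r\le s\le s_0=\lfloor d/2\rfloor$, and let $A$ consist of the $rs$ points $x_{ij}=(\mathbf e_i+\mathbf e_{r+j})/\sqrt2$ with $i\le r$ and $j\le s$. Given $v\in\Rset^{r\times s}$, let $R_{i,r+j}=R_{r+j,i}=v_{ij}$, with all other entries zero. Then $x_{ij}^\top Rx_{ij}=v_{ij}$. The nuclear norm of $R$ is at most $2\sqrt r\,\|v\|_F\le2r\sqrt s\,\max_{i,j}|v_{ij}|$. So $\cK_A$ contains a cube of side $1/(r\sqrt s)$, and
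\[
\fV(\gamma)\ge rs\log\frac1{\gamma\,r\sqrt s}.
\]
Let $\gamma\le1/e$ and $\rho=1/(e\gamma)\ge1$. We distinguish three cases.
\begin{itemize}
\item If $\rho\le s_0^{1/2}$, take $r=1$ and $s=\lfloor\rho^2\rfloor$, which gives $\fV(\gamma)\ge\rho^2/2$.
\item If $s_0^{1/2}<\rho\le s_0^{3/2}$, take $s=s_0$ and $r=\lfloor\rho/\sqrt{s_0}\rfloor$, which gives $\fV(\gamma)\ge\rho\sqrt{s_0}/2$.
\item If $\rho>s_0^{3/2}$, take $r=s=s_0$, which gives $\fV(\gamma)\ge s_0^2\log(e\rho/s_0^{3/2})$.
\end{itemize}
In each case $\fV(\gamma)\ge c\,\psi_d(\gamma)$ for a universal $c>0$. Finally, the supremum of $\log(1/\e)/\psi_d(\e)$ over $d\ge d_0$ and $\e\le\e_0$ tends to zero as $d_0\to\infty$ and $\e_0\to0$. For suitable $d_0$ and $\e_0$, the additive term in Theorem~\ref{th:main} is therefore at most half of the main term.
\end{proof}

\end{document}
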